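# Limits to undersmoothing in log-density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of a log-density at a point is considered when bias matters more than variance, as it does when many estimates are added to form a simulated log-likelihood. The densities lie in a known Hölder ball of smoothness $s$ on $\mathbb R^d$ and have a known positive lower bound at the evaluation point. From a sample of size $n$, an estimator is constructed with bias $O(h^s)$ and variance $O(1/(nh^d))$ for bandwidths $h$ as small as $\exp(-n^{s/(s+d)})$. No estimator keeps both orders, uniformly over the class, when $\log(1/h)$ is of larger order than $n^{s/(s+d)}$. The average of $m$ unrelated log-densities is also studied, each with its own $n$ independent simulations. With $N=mn$, the minimax mean squared error is of order $N^{-2s/(2s+d)}$ if and only if $n$ is at least of order $(\log N)^{1+d/s}$. Below this threshold the minimax error is determined up to constants in an exponent.

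*Keywords:* Approximate likelihood inference; Bias–variance trade-off; Kernel smoothing; Minimax lower bound; U-statistic

## 1. Introduction

When a model can be simulated but its likelihood cannot be evaluated, the log-likelihood may be approximated by logarithms of kernel density estimates (Diggle and Gratton, 1984). Hazelton and Cox (2016) studied a single such logarithm. They observed that the usual asymptotic formula for its mean squared error badly understates the error at small bandwidths, and they designed a bandwidth selector to guard against this. They also pointed out that likelihood inference generally calls for a sum of log-densities, a problem that they left aside.

These two matters are connected. Averaging independent estimates reduces variance but not bias, so each term of a long sum should be heavily undersmoothed. On the raw scale this causes no difficulty: for a density of smoothness $s$, the bias is $O(h^s)$ and the variance is $O(1/(nh^d))$ however small the bandwidth $h$ may be. We ask how far this remains possible on the log scale, for any estimator at all.

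Existing work gives partial answers. Fermanian and Salanié (2004) and Kristensen and Shin (2012) analysed kernel simulated likelihoods, and Kristensen and Salanié (2017) developed corrections for the leading simulation bias. Higher order bias can be removed with U-statistics (Robins et al., 2008; Chang and Kuchibhotla, 2026). Closest to our construction, Han et al. (2020) used U-statistics for powers of a kernel smoothed density in order to estimate entropy. With a single bandwidth, however, the quadratic term already has variance of order $(nh^d)^{-2}$, so the raw scale behaviour is lost once $h$ falls below $n^{-1/d}$.

As for lower bounds, Low (1995) and Derumigny and Schmidt-Hieber (2023) showed that the ordinary bias–variance trade-off is unavoidable for pointwise estimation in white noise. Those results concern linear functionals, and so contain no penalty for the logarithm. Polyanskiy and Wu (2019) characterized the minimax risk for sums of functionals through a $\chi^2$ modulus of continuity, which must then be evaluated for the model in hand. We know of no such evaluation for the present problem.

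In Section 2 we show that the bias of the usual log-density estimator can stop improving at $h\asymp n^{-1/(d+2)}$. In Section 3 we work over a Hölder ball of densities bounded below at the evaluation point. By combining many bandwidths we retain the raw scale behaviour down to $h=\exp(-n^{s/(s+d)})$, and we prove that the order of this exponent cannot be improved. Section 4 treats the average of $m$ unrelated log-densities with $n$ simulations apiece. For twice differentiable bivariate densities, for example, the best rate in $N=mn$ is attainable exactly when $n$ is at least of order $(\log N)^2$. The usual estimator with non-random bandwidths needs $n$ of order $N^{2/3}$.

## 2. Undersmoothed kernel log-density estimation

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. Fix a point $x$, and write $\psi=\log f(x)$ and
$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(u)=h^{-d}K(u/h).$$
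Let $s>0$ and $r=\lceil s\rceil-1$. The Hölder norm $\|f\|_s$ is the largest of the supremum norms of the partial derivatives of orders $0,\dots,r$ and the Hölder constants, with exponent $s-r$, of those of order $r$. We use the following assumptions.

(A1) $f$ belongs to the class $\mathcal F$ of densities with $\|f\|_s\le A$ and $f(x)\ge a$, where $s$ and $0<a<A$ are known.

(A2) $K$ is bounded, $\int K=1$, $\int|K(u)|\,\|u\|^s\,du<\infty$, and the moments of $K$ of orders $1,\dots,r$ vanish.

(A3) Some density $f_*$ satisfies $\|f_*\|_s<A$ and $f_*(x)>a$.

Kernels satisfying (A2) exist for every $s$. Assumption (A3) only excludes degenerate classes. Unless otherwise indicated, $c$ and $C$ denote positive constants that depend only on $s,d,a,A,K$ and $f_*$, and may change between appearances. Numbered constants stay fixed.

Hazelton and Cox (2016) use the estimator $\hat\psi_h=\log(\hat f_h(x)+e^{-n})$, where $K$ is a radially symmetric density with $\int K(u)\|u\|^2du=d$. Their asymptotic mean squared error corresponds to the approximations
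$$\mathsf{Bias}\approx\frac{h^2}{2}\frac{\nabla^2f(x)}{f(x)},\qquad \mathsf{Var}\approx\frac{R(K)}{nh^df(x)},\tag{1}$$
with $R(K)=\int K^2$. According to (1), the bias can be made as small as we please by reducing $h$. Concavity of the logarithm prevents this.

**Proposition 1.** *Let $K$ be a bounded probability density. Suppose that $f$ is continuous and positive at $x$ and that, for some $\theta>0$ and all $u$,*
$$f(x+u)\le f(x)\{1-\theta\min(\|u\|^2,1)\}.$$
*Then there is $c>0$, depending on $f$ and $K$, such that for all sufficiently large $n$ and every non-random $h>0$,*
$$\mathsf{Bias}(\hat\psi_h)\le-c\,n^{-2/(d+2)}.$$

See Appendix A for the proof. The conditions hold for a normal density at its mean, so the difficulty is not confined to the tails.

## 3. Estimation with multiple bandwidths

### 3.1. Method and theory

Given $h<1$ and an integer $J\ge0$, put
$$\Lambda=\log(1/h),\qquad b=2^Jh,\qquad h_j=2^{-j}b,\qquad D=\lceil4sA\Lambda/a\rceil.$$
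Thus $h_0=b$ is a coarse bandwidth and $h_J=h$. Define
$$V_0(u)=1-\frac{K_b(x-u)}A,\qquad V_j(u)=\frac{K_{h_{j-1}}(x-u)-K_{h_j}(x-u)}A\quad(j\ge1).$$
The expectations of the $V_j(X_1)$ sum to $1-f(x)/A$. We substitute this sum into the series $\psi=\log A-\sum_{k\ge1}(1-f(x)/A)^k/k$, and estimate without bias those products whose indices total at most $J$. This gives
$$\tilde\psi_h=\log A-\sum_{k=1}^D\frac1k\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k\le J}}\frac{(n-k)!}{n!}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\ \prod_{l=1}^kV_{j_l}(X_{i_l}).\tag{2}$$

The restriction on $j_1+\dots+j_k$ allows a very small bandwidth to be paired only with large ones. It is a sparse grid truncation in the sense of Smolyak (1963), and Robins et al. (2008) used a related truncation of U-statistics. Telescoping over scales is familiar from multilevel Monte Carlo (Giles, 2008). Here the order $D$ must grow together with the number of scales. The following theorem shows that (2) nonetheless behaves like the linear statistic $\hat f_h(x)/f(x)$, with no requirement that $nh^d$ be large.

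**Theorem 1.** *Assume* (A1) *and* (A2). *There is $c_0\in(0,1/e]$ such that, if $b\le c_0$ and $\Lambda\le c_0nb^d$, then $D\le n/2$ and*
$$\left|\mathsf{Bias}(\tilde\psi_h)-\frac{\mathsf{Bias}(\hat f_h(x))}{f(x)}\right|\le Ch^s\,\Lambda b^s\exp(C\Lambda b^s),\tag{3}$$
$$\left|\mathsf{Var}(\tilde\psi_h)-\frac{\mathsf{Var}(\hat f_h(x))}{f(x)^2}\right|\le\frac C{nh^d}\left(b^s+\frac\Lambda{nb^d}\right).\tag{4}$$

Appendix B contains the proof, together with those of two corollaries. The first restores the approximations (1) over a very wide range of bandwidths.

**Corollary 1.** *Assume* (A1) *with $s=2$, and let $f$ have continuous second derivatives near $x$. Let $K$ be a bounded, radially symmetric density with $\int K(u)\|u\|^2du=d$. Suppose that $h\to0$ and $\log(1/h)=o(n^{2/(d+2)})$, and take the least $J\ge0$ with $b\ge n^{-1/(d+2)}$. Then*
$$\mathsf{Bias}(\tilde\psi_h)=\frac{h^2}2\frac{\nabla^2f(x)}{f(x)}+o(h^2),\qquad \mathsf{Var}(\tilde\psi_h)=\frac{R(K)}{nh^df(x)}\{1+o(1)\}.$$

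The second covers still smaller bandwidths. It involves the function
$$\kappa_n(t)=t^{1+s/d}\,n^{-s/d}.$$

**Corollary 2.** *Assume* (A1) *and* (A2). *There is $c_1>0$ such that the following holds whenever $e^{-c_1n}\le h\le c_0$. With the least $J\ge0$ for which $\Lambda\le c_0nb^d$,*
$$\sup_{\mathcal F}\mathsf{Var}(\tilde\psi_h)\le\frac C{nh^d},\qquad \sup_{\mathcal F}|\mathsf{Bias}(\tilde\psi_h)|\le Ch^s\exp\{C\kappa_n(\Lambda)\}.$$

The sums in (2) need not be enumerated. They can be read from the coefficients of $\prod_{i=1}^n\{1+w\sum_{j\le J}V_j(X_i)z^j\}$ up to degree $D$ in $w$ and degree $J$ in $z$. This takes $O(n\Lambda^3)$ arithmetic operations.

### 3.2. A lower bound

Theorem 1 makes opposing demands on $b$. The bias bound asks that $\Lambda b^s$ be bounded, while the variance bound asks that $nb^d$ be at least of order $\Lambda$. Both can be met only if $\Lambda=O(n^{s/(s+d)})$. The next theorem shows that every estimator meets the same limit, and that the exponential factor in Corollary 2 is necessary.

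**Theorem 2.** *Assume* (A1) *and* (A3).

(a) *For each $M>0$ there is $c_M>0$ with the following property. For all sufficiently large $n$, and all $h$ with $e^{-n/(4s+2d)}\le h\le n^{-1/(2s+d)}$, every estimator $T$ of $\psi$ with $\sup_{\mathcal F}\mathsf{Var}(T)\le M/(nh^d)$ satisfies*
$$\sup_{\mathcal F}|\mathsf{Bias}(T)|\ge c_Mh^s\exp\{c\kappa_n(\Lambda)\}.$$

(b) *If $\log(1/h)/n^{s/(s+d)}\to\infty$, then no sequence of estimators has both bias $O(h^s)$ and variance $O(1/(nh^d))$ uniformly over $\mathcal F$.*

We deduce this in Appendix D from the minimax bound of the next section. The least favourable densities oscillate in the logarithm of the distance from $x$. Their oscillations at different scales are arranged so that the nonlinear terms of $\log f(x)$ all reinforce one another, while the corresponding change in the distribution of the sample remains small.

## 4. Approximate likelihood inference with many observations

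### 4.1. Overview

Suppose that a log-likelihood, at a given parameter value, has the form $\sum_{i=1}^m\log f_i(y_i)$. The densities $f_i$ may differ because of covariates, or because they are conditional on earlier observations. We treat the $y_i$ as fixed and, after translating each $f_i$, may take them all equal to $x$. The target is
$$\Psi=\frac1m\sum_{i=1}^m\log f_i(x).$$
We draw $n$ simulations from each $f_i$, all independently, and assume no relation between the $f_i$. The minimax risk is
$$\mathcal R(m,n)=\inf_{\hat\Psi}\ \sup_{f_1,\dots,f_m\in\mathcal F}\mathsf E[(\hat\Psi-\Psi)^2].$$
The infimum is over all estimators based on the $N=mn$ simulations, whether or not they are sums of separate terms. Write $\alpha=2s/(2s+d)$, so that $N^{-\alpha}$ is the usual rate for estimating one density value from all $N$ simulations.

### 4.2. Results

**Theorem 3.** *Assume* (A1) *and* (A3), *and let $m,n\ge1$.*

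(a) *If $n\ge\log N$, then*
$$cN^{-\alpha}\exp\left\{c\,\frac{(\log N)^{1+s/d}}{n^{s/d}}\right\}\le\mathcal R(m,n)\le CN^{-\alpha}\exp\left\{C\,\frac{(\log N)^{1+s/d}}{n^{s/d}}\right\}.$$

(b) *If $n\le\log N$, then $ce^{-Cn}\le\mathcal R(m,n)\le Ce^{-cn}$.*

The proof is given in Appendix C. Three thresholds follow.

**Corollary 3.** *Assume* (A1) *and* (A3), *and consider any sequence of pairs $(m,n)$ with $N\to\infty$.*

(i) *$\mathcal R(m,n)\asymp N^{-\alpha}$ if and only if $\liminf n/(\log N)^{1+d/s}>0$.*

(ii) *$\mathcal R(m,n)=N^{-\alpha+o(1)}$ if and only if $n/\log N\to\infty$.*

(iii) *$\mathcal R(m,n)=o(1/m)$ if and only if $n/m^{d/(2s)}\to\infty$.*

Part (iii) identifies when the simulation error can be made negligible on the scale $m^{-1/2}$ of ordinary sampling variation.

For comparison, take $s=2$ and let every $f_i$ equal a density of the kind in Proposition 1. For large $n$, an average of the estimates $\hat\psi_h$ then has mean squared error at least $cn^{-4/(d+2)}$. This holds for every $m$, even if each term has its own non-random bandwidth. To reach the rate in (i), that method needs $n$ at least of order $N^{(d+2)/(d+4)}$, against $(\log N)^{1+d/2}$ for $\tilde\psi_h$. To reach the accuracy in (iii), it needs $n\gg m^{(d+2)/4}$, against $n\gg m^{d/4}$.

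Nor is it enough to select bandwidths from the data so that each term is estimated at the optimal rate. Apply Theorem 2(a) with $h=n^{-1/(2s+d)}$. Any estimator with worst case mean squared error $O(n^{-\alpha})$ then has worst case squared bias of the same order, and averaging does not reduce it.

## 5. Discussion

Over a Hölder ball of densities bounded below at the evaluation point, taking logarithms need not affect the bias–variance trade-off until $\log(1/h)$ reaches order $n^{s/(s+d)}$. Beyond that point it affects every estimator.

The upper bounds also apply when log-likelihood estimates are smoothed over a grid of $m$ parameter values, as in the genetic example of Hazelton and Cox (2016). If a linear smoother has weights with $\sum|w_i|=O(1)$ and $\sum w_i^2=O(1/m)$, the same calculation bounds the simulation error in the smoothed value. The smoother's own approximation error is additional.

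Theorem 3 concerns equal allocation of simulations, and shows when that design is wasteful. If allocation is unrestricted and $m>N^\alpha$, one may choose $\lceil N^\alpha\rceil$ terms at random and divide the budget among them. The random choice adds $O(N^{-\alpha})$ to the mean squared error, and Theorem 3(a) gives the same order for the remainder. Equal allocation matches this rate exactly under the condition in Corollary 3(i).

The results have limitations. We have not matched the constants in the exponents. All constants depend on $a$, so evaluation points that move ever further into the tails are not covered. Shared simulations and known relations between the $f_i$ lead to different problems. Finally, we make no claim about the performance of (2) in moderate samples, where the choice of its tuning constants would need separate study.

## Appendix A. Proof of Proposition 1

In this appendix the constants depend on $f$ and $K$. Put $\mu=\mathsf E[\hat f_h(x)]$ and $h_*=n^{-1/(d+2)}$. Since $\min(h^2\|u\|^2,1)\ge\min(h^2,1)\min(\|u\|^2,1)$, we have
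$$\mu\le f(x)\{1-c\min(h^2,1)\}.$$
For $h\ge h_*$, Jensen's inequality gives $\mathsf{Bias}(\hat\psi_h)\le-ch_*^2+e^{-n}/f(x)$, which suffices.

Now let $h<h_*$ and $t\in[1,2]$. The function $\phi(y)=e^{-y}-1+y$ satisfies $\min(y,y^2)/3\le\phi(y)\le y$ for $y\ge0$. The kernel is bounded away from zero on some bounded set of positive measure, and $f$ is bounded away from zero near $x$. Hence, for large $n$,
$$g:=n\,\mathsf E[\phi(tK_h(x-X_1)/n)]\ge c\min\{1,(nh^d)^{-1}\}\ge ch_*^2.$$
As $0\le t\mu-g\le2f(x)$ and $1/n=o(h_*^2)$,
$$\mathsf E[e^{-t\hat f_h(x)}]=\left(1-\frac{t\mu-g}n\right)^n\ge e^{-t\mu+g-C/n}\ge e^{-t\mu}+ch_*^2.$$
The identity $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$ gives
$$\log(\mu+e^{-n})-\mathsf E[\hat\psi_h]=\int_0^\infty\exp(-te^{-n})\left\{\mathsf E[e^{-t\hat f_h(x)}]-e^{-t\mu}\right\}\frac{dt}t.$$
The integrand is non-negative by Jensen's inequality, and the interval $[1,2]$ contributes at least $ch_*^2$. Since $\log(\mu+e^{-n})\le\psi+e^{-n}/f(x)$, the result follows. □

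## Appendix B. Proofs of Theorem 1 and Corollaries 1 and 2

The following lemma is used for both the upper and the lower bounds. From now on $q=2^{-s}$, and $|\mathbf j|$ is the sum of the entries of a multi-index $\mathbf j$.

**Lemma 1.** (i) *If $g$ is bounded and integrable and $h_j=2^{-j}b$, then for all real $\beta_0,\dots,\beta_J$,*
$$\int\Big\{\sum_j\beta_jh_j^{-d}g(u/h_j)\Big\}^2du\le C\sum_j\beta_j^2h_j^{-d},$$
*where $C$ depends only on $g$ and $d$.*

(ii) *Suppose that $\int(\sum_j\beta_je_j)^2d\nu\le\sum_j\gamma_j\beta_j^2$ for all real $\beta_0,\dots,\beta_J$. Then for every $k$ and all real $\beta_{\mathbf j}$,*
$$\int\Big(\sum_{\mathbf j}\beta_{\mathbf j}\,e_{j_1}\otimes\dots\otimes e_{j_k}\Big)^2d\nu^{\otimes k}\le\sum_{\mathbf j}\beta_{\mathbf j}^2\,\gamma_{j_1}\cdots\gamma_{j_k}.$$

**Proof.** For $i\le j$, the inner product of the $i$th and $j$th functions in (i) is at most
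$$h_i^{-d}\sup|g|\int|g|=C(h_ih_j)^{-d/2}2^{-d(j-i)/2}$$
in absolute value. The symmetric matrix $(2^{-d|i-j|/2})$ has bounded row sums, and hence bounded operator norm. This proves (i). The hypothesis of (ii) bounds the Gram matrix of the $e_j$ by $\operatorname{diag}(\gamma_j)$ in the positive semidefinite order. Kronecker powers preserve this order between positive semidefinite matrices. □

Since $b\le c_0\le1/e$, we have $\Lambda\ge1$ and $J+D\le C\Lambda$. In particular $D\le n/2$ if $c_0$ is small. We reduce $c_0$ further as needed.

For a power series $F(z)$, let $[z^i]F$ be its $i$th coefficient. Put $S_JF=\sum_{i\le J}[z^i]F$ and $\|F\|=\sum_i|[z^i]F|$. This norm is submultiplicative, and $|S_JF|\le\|F\|$.

Let $\mu_j=\mathsf E[\hat f_{h_j}(x)]$ for all $j\ge0$. Taylor's theorem and (A2) give $|\mu_j-f(x)|\le Ch_j^s$, so $\mu_0\ge a/2$. Set $v_j=\mathsf E[V_j(X_1)]$ and $v(z)=\sum_{j\ge0}v_jz^j$. Then
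$$\|v\|\le1-a/A+Cb^s\le\rho:=1-a/(2A),\qquad\rho^D\le h^{2s}.$$
Moreover
$$1-v(z)=\frac{\mu_0}A\{1+\sigma(z)\},\qquad\sigma(z)=\sum_{j\ge1}\frac{\mu_j-\mu_{j-1}}{\mu_0}z^j,\tag{B.1}$$
and $|[z^j]\sigma|\le\delta q^j$ with $\delta=Cb^s$. We may suppose that $\|\sigma\|\le1/2$ and $q(1+\delta)\le q^{1/2}$.

*Bias.* By independence,
$$\mathsf E[\tilde\psi_h]=\log A-S_J\sum_{k=1}^D\frac{v^k}k=\log\mu_0+S_J\log(1+\sigma)+O(h^{2s}).$$
Since $\psi=\log\mu_0+\log\{1+\sigma(1)\}$, it follows that
$$\mathsf{Bias}(\tilde\psi_h)=-\sum_{i>J}[z^i]\log(1+\sigma)+O(h^{2s}).$$
The linear term of the logarithm contributes
$$\frac{\mu_J-f(x)}{\mu_0}=\frac{\mathsf{Bias}(\hat f_h(x))}{f(x)}+O(h^sb^s).$$
For the other terms we use $|[z^i]\sigma^k|\le\binom{i-1}{k-1}\delta^kq^i$. Their total contribution is at most
$$\sum_{i>J}\delta q^i\{(1+\delta)^{i-1}-1\}\le\delta^2\sum_{i>J}i\{q(1+\delta)\}^i\le C\delta^2(J+1)q^Je^{\delta J}$$
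in absolute value. As $b^sq^J=h^s$ and $h\le b$, this proves (3).

*Variance.* Let $W_j=V_j-v_j$. Write $U_k(G)$ for the average of $G(X_{i_1},\dots,X_{i_k})$ over distinct indices. Substituting $V_j=v_j+W_j$ in (2) and collecting the terms with $k$ centred factors gives
$$\tilde\psi_h-\mathsf E[\tilde\psi_h]=-\sum_{k=1}^DU_k(G_k),\qquad G_k=\sum_{|\mathbf j|\le J}(S_{J-|\mathbf j|}P_k)\,W_{j_1}\otimes\dots\otimes W_{j_k},$$
where
$$P_k=\sum_{l=k}^D\frac1l\binom lkv^{l-k}=\frac1k\sum_{l=k}^D\binom{l-1}{k-1}v^{l-k},\qquad\|P_k\|\le\frac1{k(1-\rho)^k}.$$
Each $G_k$ is symmetric and has mean zero in each argument separately. The $U_k(G_k)$ are therefore uncorrelated, with variances $\binom nk^{-1}\mathsf E[G_k^2]$ (Hoeffding, 1948).

Since $f\le A$, Lemma 1(i) gives
$$\mathsf E\Big[\Big\{\sum_j\beta_jW_j(X_1)\Big\}^2\Big]\le C\sum_j\beta_j^2h_j^{-d}.\tag{B.2}$$
Lemma 1(ii) then yields
$$\mathsf E[G_k^2]\le\frac{C^k}{k^2b^{dk}}\sum_{|\mathbf j|\le J}2^{d|\mathbf j|}\le\frac{2C^k\,2^{dJ}}{k^2b^{dk}}\binom{J+k-1}{k-1}.$$
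Now $\binom{J+k-1}{k-1}\le(J+D)^{k-1}/(k-1)!$ and $\binom nk\ge(n/2)^k/k!$. Hence
$$\mathsf{Var}(U_k(G_k))\le\frac C{nh^d}\left(\frac{C\Lambda}{nb^d}\right)^{k-1}.$$
For small $c_0$, the sum over $k\ge2$ is at most $C(nh^d)^{-1}\Lambda/(nb^d)$.

For $k=1$ we have $P_1=(1-v^D)/(1-v)$, so (B.1) gives $\|P_1-A/f(x)\|\le Cb^s$. Also $-A\,U_1(\sum_{j\le J}W_j)=\hat f_h(x)-\mu_J$. By (B.2),
$$-U_1(G_1)=\frac{\hat f_h(x)-\mu_J}{f(x)}+Z,\qquad\mathsf E[Z^2]\le\frac{Cb^{2s}}{nh^d}.$$
Since $\mathsf{Var}(\hat f_h(x))\le C/(nh^d)$, the Cauchy–Schwarz inequality completes the proof of (4). □

**Proof of Corollary 1.** Here $n^{-1/(d+2)}\le b\le\max(h,2n^{-1/(d+2)})$. Thus $b$, $\Lambda b^2$ and $\Lambda/(nb^d)$ all tend to zero. By dominated convergence,
$$h^{-2}\mathsf{Bias}(\hat f_h(x))\to\tfrac12\nabla^2f(x),\qquad nh^d\,\mathsf{Var}(\hat f_h(x))\to R(K)f(x).$$
These limits require only that $h\to0$. Now apply Theorem 1. □

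**Proof of Corollary 2.** Here $b\le\max[h,2\{\Lambda/(c_0n)\}^{1/d}]$, which is at most $c_0$ if $c_1$ is small. Also $\Lambda b^s\le C\{1+\kappa_n(\Lambda)\}$. The bounds follow from (3) and (4). □

## Appendix C. Proofs of Theorem 3 and Corollary 3

Write $L=\log N$ and $\mathcal R=\mathcal R(m,n)$, and take $x=0$.

### C.1. Upper bounds

The constant estimator $\log A$ shows that $\mathcal R\le C$. For $h$ in the range of Corollary 2, averaging the $m$ independent estimates $\tilde\psi_h$ gives
$$\mathcal R\le Ch^{2s}\exp\{C\kappa_n(\Lambda)\}+\frac C{Nh^d}.\tag{C.1}$$

For (a), take $h=N^{-1/(2s+d)}$, so that $\Lambda\le L$. If $h\le c_0$ and $L\le c_1n$, then (C.1) is the required bound. Otherwise either $N$ is bounded or $\kappa_n(L)\ge cL$, and $\mathcal R\le C$ suffices.

For (b), we may suppose that $n$ is large. Take $h=e^{-\theta n}$, so that $\kappa_n(\Lambda)=\theta^{1+s/d}n$. For a sufficiently small fixed $\theta\le\min\{c_1,1/(2d)\}$, the first term in (C.1) is at most $Ce^{-s\theta n}$. Since $N\ge e^n$, the second is at most $Ce^{-n/2}$.

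### C.2. A family of oscillating densities

Put $p=f_*(0)$, and choose $b_0\le1$ such that $f_*(u)\ge p/2$ for $\|u\|\le b_0$. Fix an infinitely differentiable function $\varphi$ that vanishes for $\|u\|\ge1$, equals 1 for $\|u\|\le1/2$, and has integral zero. For $b\le b_0$ and $J\ge1$, put $h_j=2^{-j}b$ and $\epsilon=\epsilon_0b^s$, and let $B$ be the ball of radius $b$ about 0. Define
$$f_\omega(u)=f_*(u)-2p\epsilon\sum_{j=1}^Jq^j\cos(j\omega)\,\varphi(u/h_j),\qquad0\le\omega<2\pi.$$

**Lemma 2.** *There is $\epsilon_0\in(0,1]$ such that, for all $b\le b_0$, $J$ and $\omega$, we have $f_\omega\in\mathcal F$. Moreover $f_\omega=f_*$ outside $B$, and $|f_\omega/f_*-1|\le C\epsilon\le1/2$ on $B$.*

**Proof.** Note that $\epsilon q^j=\epsilon_0h_j^s$. Consider $g=\sum_j\cos(j\omega)h_j^s\varphi(\cdot/h_j)$. It is supported in $B$, integrates to zero and satisfies $|g|\le Cb^s$. By (A3), it suffices to show that $\|g\|_s\le C$.

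Derivatives of order $k\le r$ are bounded by $C\sum_jh_j^{s-k}\le C$. If $s$ is not an integer, a derivative of order $r$ changes between $u$ and $u'$ by at most
$$C\sum_jh_j^{s-r}\min(1,\|u-u'\|/h_j)\le C\|u-u'\|^{s-r}.$$
If $s$ is an integer, the derivatives of order $s$ of the $j$th term are uniformly bounded and vanish outside the annulus $h_j/2<\|u\|<h_j$. These annuli are disjoint, so the derivatives of $g$ of order $r=s-1$ have bounded Lipschitz constants. □

A first consequence is the standard bound
$$\mathcal R\ge cN^{-\alpha}\qquad\text{for all }m,n.\tag{C.2}$$
Indeed, take $J=1$, $\omega=0$ and $b=b_0N^{-1/(2s+d)}$. Compare the hypothesis that all $m$ densities equal $f_*$ with the hypothesis that all equal $f_\omega$. The $\chi^2$ divergence per simulation is at most $C\epsilon^2b^d\le C/N$, and the targets differ by at least $2q\epsilon$. Le Cam's two-point method (Tsybakov, 2009, Chapter 2) gives (C.2).

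To go further we mix over $\omega$. Let $\langle\cdot\rangle$ denote the average over $\omega\in[0,2\pi)$, and define
$$\Delta_k=-\langle\cos(k\omega)\log f_\omega(0)\rangle,\qquad Q_k(u_1,\dots,u_n)=\Big\langle\cos(k\omega)\prod_{l=1}^nf_\omega(u_l)\Big\rangle,$$
$$\chi_k^2=\int_{\{Q_0>0\}}\frac{Q_k^2}{Q_0}.$$
The next lemma is the method of two priors (Tsybakov, 2009, Section 2.7.4; Polyanskiy and Wu, 2019) in the form that we need.

**Lemma 3.** *If $k\ge1$ and $m\chi_k^2\le1/16$, then $\mathcal R\ge\Delta_k^2/4-1/m$.*

**Proof.** Draw $\omega_1,\dots,\omega_m$ independently from the density $(1\pm\cos k\omega)/(2\pi)$, and use $f_{\omega_i}$ as the $i$th density. The $m$ samples are then independent with common density $Q_0\pm Q_k$. Each of the two joint laws is within total variation distance $\frac12\{(1+\chi_k^2)^m-1\}^{1/2}\le1/4$ of $Q_0^{\otimes m}$. The minimum of their densities therefore has integral at least $1/2$.

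The prior means $\bar\Psi_\pm$ of $\Psi$ differ by $2|\Delta_k|$. Thus $(\hat\Psi-\bar\Psi_+)^2+(\hat\Psi-\bar\Psi_-)^2\ge2\Delta_k^2$ for any estimator, and
$$\mathsf E_+[(\hat\Psi-\bar\Psi_+)^2]+\mathsf E_-[(\hat\Psi-\bar\Psi_-)^2]\ge\Delta_k^2.$$
The prior variances of $\Psi$ are at most $1/m$, because $|\log(f_\omega(0)/p)|\le\log2$. Each expectation above is consequently at most twice the maximum risk of $\hat\Psi$, plus $2/m$. □

**Lemma 4.** *We have $\Delta_J\ge\frac12\epsilon_0h_J^se^{\epsilon J/4}$. If $J=1$, then also $\Delta_k\ge(\epsilon q)^k/k$ for every $k\ge1$.*

**Proof.** With $\zeta=e^{\mathrm i\omega}$, the quantity $\Delta_k$ is the coefficient of $\zeta^k$ in the absolutely convergent expansion
$$-\log\frac{f_\omega(0)}p=\sum_{l\ge1}\frac{\epsilon^l}l\Big\{\sum_{j=1}^Jq^j(\zeta^j+\zeta^{-j})\Big\}^l.$$
All coefficients are non-negative, so discarding the terms $\zeta^{-j}$ gives a lower bound. This proves the second statement. It also gives
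$$\Delta_J\ge q^J\sum_{l=1}^J\binom{J-1}{l-1}\frac{\epsilon^l}l=\frac{\epsilon q^J}J\sum_{i=0}^{J-1}(1+\epsilon)^i\ge\epsilon q^J(1+\epsilon)^{(J-1)/2},$$
by the arithmetic–geometric mean inequality. Finally, $e^{\epsilon/2}\le1+\epsilon\le2$. □

The essential step is to show that $\chi_J^2$ can be made to grow more slowly than this.

**Lemma 5.** *Let $\lambda=2^{-(2s+d)}$. There is a constant $C_1$ such that, with $t=C_1n\epsilon^2b^d$,*
$$\chi_J^2\le t\lambda^J\exp(2\sqrt{tJ}+4t).$$

**Proof.** Let $e_0=1$. For $j\ge1$, let $e_j=p\varphi(\cdot/h_j)/f_*$ on $B$ and $e_j=0$ elsewhere. Then $f_\omega=f_*(1+\xi_\omega)$, where
$$\xi_\omega=-\epsilon\sum_{j=1}^Jq^j(\zeta^j+\zeta^{-j})e_j.$$
We have $\langle\xi_\omega\rangle=0$, and $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. Jensen's inequality and Lemma 2 therefore give
$$Q_0\ge\prod_{l=1}^nf_*(u_l)\exp\{-\langle\xi_\omega(u_l)^2\rangle\}\ge\prod_{l=1}^n\frac{f_*(u_l)}{\tau(u_l)},\qquad\tau=1+C\epsilon^2\mathbf 1_B.$$
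Writing $d\nu=\tau f_*\,du$, we obtain
$$\chi_J^2\le\int(Q_J/f_*^{\otimes n})^2\,d\nu^{\otimes n}.\tag{C.3}$$

Any function $g=\sum_{j\ge1}\beta_je_j$ is supported in $B$ and has $\int gf_*=0$. By Lemma 1(i), there is a constant $C_2$ such that
$$\begin{aligned}\int(\beta_0+g)^2d\nu&=\beta_0^2+\int g^2f_*+C\epsilon^2\int_B(\beta_0+g)^2f_*\\&\le(1+C_2\epsilon^2b^d)\beta_0^2+C_2\sum_{j\ge1}h_j^d\beta_j^2.\end{aligned}$$
So Lemma 1(ii) applies with $\gamma_0=1+C_2\epsilon^2b^d$ and $\gamma_j=C_2h_j^d$ for $j\ge1$. Set $C_1=2C_2$.

Expanding the product in $Q_J$ gives
$$\frac{Q_J}{f_*^{\otimes n}}=\sum_{\mathbf j\in\{0,\dots,J\}^n}(-\epsilon)^{\ell(\mathbf j)}q^{|\mathbf j|}\,\Pi_{\mathbf j}\;e_{j_1}\otimes\dots\otimes e_{j_n},$$
where $\ell(\mathbf j)$ counts the non-zero entries of $\mathbf j$ and
$$\Pi_{\mathbf j}=[\zeta^J]\prod_{l:\,j_l\ne0}(\zeta^{j_l}+\zeta^{-j_l}).$$
Since $0\le\Pi_{\mathbf j}\le2^{\ell(\mathbf j)}$, we have $\Pi_{\mathbf j}^2\le2^{\ell(\mathbf j)}\Pi_{\mathbf j}$. Also $2\epsilon^2q^{2j}\gamma_j=t\lambda^j/n$ for $j\ge1$. Hence (C.3) and Lemma 1(ii) yield
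$$\chi_J^2\le[\zeta^J]\Big\{\gamma_0+\frac tn\sum_{j=1}^J\lambda^j(\zeta^j+\zeta^{-j})\Big\}^n\le e^t\,[\zeta^J]\exp\Big\{t\sum_{j\ge1}\lambda^j(\zeta^j+\zeta^{-j})\Big\}.$$
The second inequality holds coefficient by coefficient, because $1\le\gamma_0^n\le e^t$ and $\binom nkn^{-k}\le1/k!$.

Define $H_i=[z^i]\exp\{tz/(1-z)\}$. The last bound reads
$$\chi_J^2\le e^t\sum_{i\ge0}\lambda^{J+2i}H_{J+i}H_i.$$
For $i\ge1$,
$$H_i=\sum_{k=1}^i\binom{i-1}{k-1}\frac{t^k}{k!}\le t\sum_{k\ge0}\frac{(ti)^k}{(k!)^2}\le te^{2\sqrt{ti}}.$$
As $2\sqrt{ti}\le2t+i/2$, it follows that $H_{J+i}\le t\exp(2\sqrt{tJ}+2t+i/2)$ for all $i\ge0$. Finally, $\lambda<1/2$ implies $\lambda^2e^{1/2}<1/2$, and $\sum_i2^{-i}H_i=e^t$. Combining these bounds proves the lemma. □

### C.3. Lower bounds

*Part (a).* By (C.2), we may assume that $\kappa_n(L)\ge\kappa_0$, where $\kappa_0\ge1$ is a large constant chosen last. Together with $n\ge L$, this implies
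$$L\ge\kappa_0,\qquad n\le L^{1+d/s}.$$
Fix $\eta\in(0,b_0^d]$ with $2(2s+d)C_1\eta\le1/100$, and take $b=(\eta L/n)^{1/d}\le b_0$. Then $t=C_1\eta\epsilon^2L$, which does not depend on $J$. For $j\ge0$, put
$$\Gamma_j=16mt(\lambda e^{\epsilon/4})^j=16C_1\epsilon_0^2\,Nh_j^{2s+d}e^{\epsilon j/4}.$$
The ratio of successive terms lies in $[\lambda,2/3]$. Since $b^d\ge\eta L^{-d/s}$, we have $\Gamma_0\ge N^{1/2}>1$ when $\kappa_0$ is large.

Let $J$ be the least index with $\Gamma_J\le1$. Then $J\ge1$ and $\Gamma_J>\lambda$. Also $N^{1/2}\lambda^J\le1$, whence $L\le2(2s+d)J$. By the choice of $\eta$ we obtain $t\le\epsilon^2J/100$, and so
$$2\sqrt{tJ}+4t\le\epsilon J/4.$$
Lemma 5 now gives $m\chi_J^2\le\Gamma_J/16\le1/16$.

From $\Gamma_J>\lambda$ and $s/(2s+d)<1/2$ we get $h_J^s\ge cN^{-\alpha/2}e^{-\epsilon J/8}$. Lemma 4 therefore shows that
$$\Delta_J^2\ge cN^{-\alpha}e^{\epsilon J/4},\qquad\text{where}\quad\epsilon J\ge\epsilon_0\left(\frac{\eta L}n\right)^{s/d}\frac L{2(2s+d)}=c\kappa_n(L).$$
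Since $\alpha<1$, we have $1/m\le L^{1+d/s}/N\le\Delta_J^2/8$ when $\kappa_0$ is large. Lemma 3 gives $\mathcal R\ge\Delta_J^2/8$, as required.

*Part (b).* Here we match moments exactly, in the manner of Lepski et al. (1999). Take $J=1$ and $b=b_0$. The product $\prod_{l=1}^nf_\omega(u_l)$ is a trigonometric polynomial in $\omega$ of degree at most $n$, so $\chi_{n+1}^2=0$. By Lemma 4, $\Delta_{n+1}^2\ge e^{-C_3n}$ for some constant $C_3$. If $m\ge8e^{C_3n}$, Lemma 3 gives $\mathcal R\ge e^{-C_3n}/8$. Otherwise $N\le8ne^{C_3n}$, and (C.2) gives the result. This completes the proof of Theorem 3. □

**Proof of Corollary 3.** For pairs with $n\ge L$, parts (i) and (ii) follow from Theorem 3(a). Indeed, $\kappa_n(L)$ is bounded exactly when $n/L^{1+d/s}$ is bounded away from zero, and is $o(L)$ exactly when $n/L\to\infty$.

For pairs with $n<L$, put $n'=\lceil2L\rceil$. Extra simulations cannot increase the minimax risk, and $L\le\log(mn')\le n'$ for large $N$. Theorem 3(a) then gives
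$$\mathcal R(m,n)\ge\mathcal R(m,n')\ge c(NL)^{-\alpha}N^c.$$
So both sides of (i) and (ii) fail if there are infinitely many such pairs.

For (iii), note that $mN^{-\alpha}=(m^{d/(2s)}/n)^\alpha$. Necessity follows from (C.2). Conversely, if $n/m^{d/(2s)}\to\infty$ then $L=O(\log n)$, and (i) applies. □

## Appendix D. Proof of Theorem 2

Let $G\ge1$ be a constant and put $m=\lceil G/(nh^{2s+d})\rceil$. When $h\le n^{-1/(2s+d)}$, we have
$$Gh^{-(2s+d)}\le N\le2Gh^{-(2s+d)},$$
and in particular $L\ge\Lambda$. If $\sup_{\mathcal F}\mathsf{Var}(T)\le M/(nh^d)$, then applying $T$ to each of the $m$ samples and averaging shows that
$$\mathcal R(m,n)\le\sup_{\mathcal F}\mathsf{Bias}(T)^2+Mh^{2s}/G.\tag{D.1}$$

In part (a), $L\le\log(2G)+n/2\le n$ for large $n$. Theorem 3(a) gives
$$\mathcal R(m,n)\ge c(2G)^{-\alpha}h^{2s}\exp\{c\kappa_n(\Lambda)\}.$$
Since $\alpha<1$, we can choose $G$, depending on $M$, so that $M/G\le c(2G)^{-\alpha}/2$. The result then follows from (D.1).

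In part (b), we have $h\le n^{-1/(2s+d)}$ eventually. Take $G=1$. A sequence of estimators with both stated properties would give $\mathcal R(m,n)=O(N^{-\alpha})$ by (D.1). But $N\to\infty$ and $n/L^{1+d/s}\le n/\Lambda^{1+d/s}\to0$. In view of (C.2), this contradicts Corollary 3(i). □

## References

Chang, W., Kuchibhotla, A.K., 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Derumigny, A., Schmidt-Hieber, J., 2023. On lower bounds for the bias-variance trade-off. Ann. Statist. 51, 1510–1533.

Diggle, P.J., Gratton, R.J., 1984. Monte Carlo methods of inference for implicit statistical models (with discussion). J. R. Stat. Soc. Ser. B 46, 193–227.

Fermanian, J.-D., Salanié, B., 2004. A nonparametric simulated maximum likelihood estimation method. Econometric Theory 20, 701–734.

Giles, M.B., 2008. Multilevel Monte Carlo path simulation. Oper. Res. 56, 607–617.

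Han, Y., Jiao, J., Weissman, T., Wu, Y., 2020. Optimal rates of entropy estimation over Lipschitz balls. Ann. Statist. 48, 3228–3250.

Hazelton, M.L., Cox, M.P., 2016. Bandwidth selection for kernel log-density estimation. Comput. Statist. Data Anal. 103, 56–67.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293–325.

Kristensen, D., Salanié, B., 2017. Higher-order properties of approximate estimators. J. Econometrics 198, 189–208.

Kristensen, D., Shin, Y., 2012. Estimation of dynamic models with nonparametric simulated maximum likelihood. J. Econometrics 167, 76–94.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Low, M.G., 1995. Bias-variance tradeoffs in functional estimation problems. Ann. Statist. 23, 824–835.

Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

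Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. In: Probability and Statistics: Essays in Honor of David A. Freedman. Institute of Mathematical Statistics, pp. 335–421.

Smolyak, S.A., 1963. Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl. 4, 240–243.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.
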